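# A convex potential for the Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a subset of a normed space $X$, let $T\colon K\to X$ be nonexpansive, and suppose that the Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ stays in $K$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$. We give a short, self-contained proof that if $\{x_n\}$ has a bounded subsequence, then it is bounded and $\|x_n-Tx_n\|\to0$. This yields the main theorems of A. Hester and C. H. Morales. The proof averages convex functions with the same scalars that average the points, and it uses no second orbit, duality mapping or fixed point theorem.

*Keywords:* Mann iteration; nonexpansive mapping; almost fixed point; convex potential

*Classification:* 47H10, 47H09

## 1. Introduction

The process

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1],\tag{1}$$

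originates in the work of W. R. Mann [13] and M. A. Krasnosel'skiĭ [12]. Suppose that $T$ is nonexpansive, $0<\alpha_n\le a<1$ and $\sum\alpha_n=\infty$. In 1976 S. Ishikawa [9] showed, with no condition on the geometry of the norm, that $\|x_n-Tx_n\|\to0$ whenever $\{x_n\}$ is bounded. His result was developed by K. Goebel and W. A. Kirk [7], S. Reich and I. Shafrir [14], and J. Borwein, S. Reich, and I. Shafrir [3]. For self-mappings of a convex subset of any normed space, A. Hester and C. H. Morales [8, Theorems 2 and 3] proved that a bounded subsequence is enough. They deduced that the iteration converges to a fixed point as soon as it has an accumulation point in the set.

Our aim is a simpler proof of these two theorems. It has two steps.

First, we let a convex function evolve along with the iteration and follow its value at the current iterate (see Lemma 2). This value plays the role that the squared distance to a fixed point plays in Hilbert space.

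Second, we take as initial function the mean distance to the first $n$ iterates, plus a constant. This gives (see Theorem 1)

$$(\alpha_0+\cdots+\alpha_{n-1})\lim_{k\to\infty}\|x_k-Tx_k\|\le\|x_n-x_0\|,$$

and both theorems follow in a few lines (see Theorems 2 and 3). No result from the literature is used in the proofs.

The following assumptions are in force in all lemmas, theorems and corollaries. The set $K$ is any subset of a normed space $X$, the mapping $T\colon K\to X$ is nonexpansive, $\{x_n\}$ is a sequence in $K$ satisfying (1), and

$$\sum_{n=0}^{\infty}\alpha_n(1-\alpha_n)=\infty.\tag{2}$$

They cover the setting of [8]. There $K$ is convex and $T(K)\subset K$, so the iteration stays in $K$, and (2) holds because $\alpha_n(1-\alpha_n)\ge(1-a)\alpha_n$. Condition (2) cannot be weakened (see Section 5). As in [8], we say that $T$ *has an almost fixed point* if $\inf_{y\in K}\|y-Ty\|=0$.

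## 2. Preliminaries

We write

$$r_n=\|x_n-Tx_n\|,\qquad \eta=\inf_n r_n,\qquad \sigma_n=\sum_{k<n}\alpha_k,\qquad \tau_n=\sum_{k<n}\alpha_k(1-\alpha_k).$$

By (2), $\sigma_n\ge\tau_n\to\infty$. The facts in the next lemma are standard.

**Lemma 1.** *The sequence $\{r_n\}$ is nonincreasing, so $r_n\to\eta$. Moreover, for each $y\in K$ and all $k,n\geq 0$,*

$$\|Ty-x_{k+1}\|\le(1-\alpha_k)\|Ty-x_k\|+\alpha_k\|y-x_k\|,\tag{3}$$

$$\sum_{k<n}\alpha_k\big(\|Ty-x_k\|-\|y-x_k\|\big)\le\|Ty-x_0\|-\|Ty-x_n\|.\tag{4}$$

*Proof:* We have $r_{k+1}\le\|x_{k+1}-Tx_k\|+\|Tx_k-Tx_{k+1}\|\le(1-\alpha_k)r_k+\alpha_kr_k=r_k$. Inequality (3) follows from the convexity of the norm and $\|Ty-Tx_k\|\le\|y-x_k\|$. Summing (3) over $k<n$ gives (4). □

## 3. The potential

In Hilbert space, if $p$ is a fixed point, the $k$th step lowers $\|x_k-p\|^2$ by at least $\alpha_k(1-\alpha_k)r_k^2$; see, for instance, [5, Proposition 11]. Inequality (7) below is a substitute for this that holds in every norm.

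Two older ideas lie in the background. Hypothesis (5) is patterned on the contraction $(1-\varepsilon)T+\varepsilon x_0$. E. Kohlberg and A. Neyman [10] and S. Gaubert and G. Vigeral [6] use such contractions to construct functions that measure the escape of an orbit. In Theorem 1 we average the distances to the iterates and telescope, a device familiar, with squared distances, from the nonlinear ergodic theory begun by J.-B. Baillon [1].

**Lemma 2 (Potential).** *Let $0<\varepsilon<1$ and let $F\colon X\to[0,\infty)$ be a convex function such that*

$$(1-\varepsilon)F(Ty)+\varepsilon\|Ty-x_0\|\le F(y)\qquad\text{for each } y\in K.\tag{5}$$

*Then $r_n\le\big(\varepsilon+\frac1{\varepsilon\tau_n}\big)F(x_0)$ whenever $\tau_n>0$. In particular, $\eta\le\varepsilon F(x_0)$.*

*Proof:* Starting from $F_0=F$, define nonnegative convex functions on $X$ by

$$G_k(y)=(1-\varepsilon)F_k(y)+\varepsilon\|y-x_k\|,\qquad F_{k+1}=(1-\alpha_k)F_k+\alpha_kG_k.$$

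We claim that

$$G_k(Ty)\le F_k(y)\qquad\text{for each } y\in K.\tag{6}$$

For $k=0$ this is (5). If it holds for $k$, then by (3),

$$\begin{aligned}
G_{k+1}(Ty)&\le(1-\varepsilon)\big[(1-\alpha_k)F_k(Ty)+\alpha_kG_k(Ty)\big]+\varepsilon\big[(1-\alpha_k)\|Ty-x_k\|+\alpha_k\|y-x_k\|\big]\\
&=(1-\alpha_k)G_k(Ty)+\alpha_k\big[(1-\varepsilon)G_k(Ty)+\varepsilon\|y-x_k\|\big]\\
&\le(1-\alpha_k)F_k(y)+\alpha_kG_k(y)=F_{k+1}(y),
\end{aligned}$$

which proves the claim.

The potential is $v_k=F_k(x_k)$. The definition of $G_k$ and (6) at $y=x_k$ give

$$G_k(x_k)=(1-\varepsilon)v_k,\qquad G_k(Tx_k)=(1-\varepsilon)F_k(Tx_k)+\varepsilon r_k\le v_k.$$

Hence, by the convexity of $F_k$ and $G_k$,

$$\begin{aligned}
v_{k+1}&\le(1-\alpha_k)^2F_k(x_k)+\alpha_k^2G_k(Tx_k)+\alpha_k(1-\alpha_k)\big[F_k(Tx_k)+G_k(x_k)\big]\\
&\le v_k+\alpha_k(1-\alpha_k)\Big[\frac{v_k-\varepsilon r_k}{1-\varepsilon}+(1-\varepsilon)v_k-2v_k\Big]\\
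&=v_k-\frac{\varepsilon}{1-\varepsilon}\,\alpha_k(1-\alpha_k)(r_k-\varepsilon v_k).
\end{aligned}\tag{7}$$

Fix $n$ with $\tau_n>0$ and put $\delta=r_n-\varepsilon v_0$. We may assume that $\delta>0$. If $k<n$ and $v_k\le v_0$, then $r_k-\varepsilon v_k\ge\delta$, so (7) gives $v_{k+1}\le v_k-\varepsilon\delta\alpha_k(1-\alpha_k)\le v_0$. By induction, $0\le v_n\le v_0-\varepsilon\delta\tau_n$. Thus $\delta\le v_0/(\varepsilon\tau_n)$, which is the stated bound. Letting $n\to\infty$ gives $\eta\le\varepsilon F(x_0)$. □

**Theorem 1 (Escape).** *For each $n$, $\ \eta\,\sigma_n\le\|x_n-x_0\|$.*

*Proof:* We may assume that $\sigma_n>0$. Set

$$f(y)=\frac1{\sigma_n}\sum_{k<n}\alpha_k\|y-x_k\|,\qquad\theta=\frac{\|x_n-x_0\|}{\sigma_n}.$$

By (4) and the triangle inequality, each $y\in K$ satisfies

$$f(Ty)\le f(y)+\theta,\qquad\|Ty-x_0\|\le f(Ty)+f(x_0).\tag{8}$$

Let $0<\varepsilon<1$. The function $F=f+f(x_0)+\theta/\varepsilon$ is convex and nonnegative, and (8) gives

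$$(1-\varepsilon)F(Ty)+\varepsilon\|Ty-x_0\|\le F(Ty)-\theta\le F(y).$$

By Lemma 2, $\eta\le\varepsilon F(x_0)=\theta+2\varepsilon f(x_0)$. Now let $\varepsilon\to0$. □

## 4. Main results

Theorems 2 and 3 below contain Theorem 2, Corollary 2 and Theorem 3 of [8]. We first indicate what the preceding section replaces.

Hester and Morales bound a product of factors $(1-\alpha_k)^{-1}$ and combine the bound with the duality mapping to estimate the displacement over a block of iterates [8, Lemmas 2–4]. They then restart the iteration at the points of a bounded subsequence and compare the new orbits with the old one [8, Lemma 7]. To control the new orbits they quote [3, Theorem 3], which says that $\eta=\inf_{y\in K}\|y-Ty\|$ for every starting point. That theorem rests in turn on a block inequality of Goebel and Kirk [7] and on a further comparison of orbits; see U. Kohlenbach [11].

The closest earlier results are those of Borwein, Reich, and Shafrir [3, Corollaries 9 and 10]. As described in [8, Section 4], they are versions of the two theorems for complete spaces, and their proof also calls on the Banach contraction principle. Linear escape of orbits is itself an old theme [3], [10], [14], and what we offer in Theorem 1 is its direct proof.

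In the present argument the one-step inequality (7) and the telescoping sum (4) take the place of the block inequalities, the restarted orbits, [3, Theorem 3] and the contraction principle. The short deductions that remain are known: the boundedness argument is essentially that of [8, Lemma 6], and Theorem 3 uses the usual monotonicity of distances.

**Theorem 2 (Almost fixed points).** *Let $K$ be a subset of a normed space $X$, let $T\colon K\to X$ be nonexpansive, and let $\{x_n\}\subset K$ satisfy (1) and (2).*

(i) *If $T$ has no almost fixed point, then $\|x_n\|\to\infty$.*

(ii) *If some subsequence of $\{x_n\}$ is bounded, then $\|x_n-Tx_n\|\to0$, the mapping $T$ has an almost fixed point, and $\{x_n\}$ is bounded.*

*Proof:* In case (i), $\eta\ge\inf_{y\in K}\|y-Ty\|>0$, so $\|x_n-x_0\|\ge\eta\sigma_n\to\infty$ by Theorem 1.

In case (ii), let $\|x_{n_i}-x_0\|\le\varrho$ for all $i$. Theorem 1 gives $\eta\sigma_{n_i}\le\varrho$ for all $i$, so $\eta=0$. Thus $r_n\to0$ and $T$ has an almost fixed point.

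Now fix $n$. The left side of (4) is at least $-\sigma_n\|y-Ty\|$, so for each $y\in K$,

$$\|x_n-x_0\|\le\|Ty-x_n\|+\|Ty-x_0\|\le2\|Ty-x_0\|+\sigma_n\|y-Ty\|.$$

For $y=x_{n_i}$ the right side is at most $2\varrho+(2+\sigma_n)r_{n_i}$. Letting $i\to\infty$ gives $\|x_n-x_0\|\le2\varrho$. □

**Theorem 3 (Convergence).** *Let $K$, $T$ and $\{x_n\}$ be as in Theorem 2. If $\{x_n\}$ has an accumulation point $p\in X$, then $x_n\to p$. If $p\in K$, so that $Tp$ is defined, then $Tp=p$.*

*Proof:* Let $x_{n_i}\to p$. By Theorem 2 (ii), $Tx_{n_i}\to p$ as well. Putting $y=x_{n_i}$ in (3) and letting $i\to\infty$ gives $\|p-x_{k+1}\|\le\|p-x_k\|$ for each $k$, so the whole sequence converges to $p$. If $p\in K$, then $Tp=\lim_i Tx_{n_i}=p$ by continuity. □

## 5. Remarks

Nothing in this section is needed for the main results. Two other choices of $F$ in Lemma 2 recover known theorems. The first is the one quoted in [8], here under the assumptions of Section 1.

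**Corollary 1** (cf. Borwein, Reich, and Shafrir [3, Theorem 3])**.** *We have $\|x_n-Tx_n\|\to\inf_{z\in K}\|z-Tz\|$.*

*Proof:* For $z\in K$, the inequalities (8) hold with $f(y)=\|y-z\|$ and $\theta=\|z-Tz\|$. The rest of the proof of Theorem 1 then gives $\eta\le\|z-Tz\|$. On the other hand, $\eta$ is at least the infimum because each $x_n$ lies in $K$. □

The second is the rate conjectured by J.-B. Baillon and R. E. Bruck [2], who proved it for constant scalars. R. Cominetti, J. A. Soto, and J. Vaisman [5] established it in general by means of random walks and special functions. Their constant is $1/\sqrt\pi$, which is optimal [4], whereas Lemma 2 gives the weaker constant $2$.

**Corollary 2** (cf. [5, Theorem 1])**.** *If $\|Tx_k-x_0\|\le D$ for all $k$, then $\|x_n-Tx_n\|\le2D/\sqrt{\tau_n}$ whenever $\tau_n>0$.*

*Proof:* If $\tau_n\le1$, use $r_n\le r_0\le D$. Otherwise replace $K$ by the set of iterates and apply Lemma 2 with the constant function $F=D$ and $\varepsilon=1/\sqrt{\tau_n}$. □

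Finally, a familiar example shows that Theorem 2 (ii) fails for every sequence of scalars in $[0,1]$ that violates (2).

**Example 1.** Let $T$ be the rotation of the Euclidean plane through a right angle about the origin, and let $x_0\ne0$. Then

$$\|x_{n+1}\|^2=\big(1-2\alpha_n(1-\alpha_n)\big)\|x_n\|^2,$$

and each factor lies in $[\tfrac12,1]$. If $\sum\alpha_n(1-\alpha_n)<\infty$, then $\|x_n\|$ has a finite positive limit. So $\{x_n\}$ is bounded, while $\|x_n-Tx_n\|=\sqrt2\,\|x_n\|$ does not tend to $0$.
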